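\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fB}{\mathfrak B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\title[Sharp rates for Galerkin--Koornwinder value functions]
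{Sharp rates for the value function in Galerkin--Koornwinder approximations
of controlled nonlinear delay equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Finite-horizon optimal control problems are studied for systems of nonlinear
delay differential equations with one discrete delay, distributed delays over
the same interval, and a bounded additive control. The controlled solutions are
assumed to be uniformly bounded. We determine the order at which the value
function of the $N$-mode Galerkin--Koornwinder approximation converges for
initial histories in $H^\alpha$, $\alpha\ge1$. The error is $O(N^{-1})$ for
locally Lipschitz data and $O(N^{-\min(\alpha+1/2,\,2)})$ for locally $C^{1,1}$
data. It is $O(N^{-\min(\alpha+1/2,\,3)})$ for $C^3$ data of integral type, when
the control enters linearly, ranges over a closed convex set and has a strongly
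convex cost. The first exponent is optimal for $\alpha=1$, and the other two are
optimal for every $\alpha\ge1$. The limitation $\alpha+1/2$ is caused by a single
Legendre coefficient of the history, and disappears when this coefficient is
discarded. The nonlinearity may depend on the discrete delay, so that the Wright
equation is covered. No spectral condition, no a priori bound on the Galerkin
solutions and no second-order optimality condition is needed for these rates.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many controlled processes in population dynamics, climate science and
engineering react to their own past, and are modeled by delay differential
equations (DDEs); see \cite{HVL93} for the general theory. The state of a DDE is
a function on an interval, so the associated Hamilton--Jacobi--Bellman (HJB)
equation is posed in infinite dimension. In practice the DDE is replaced by a
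system of ordinary differential equations (ODEs). Each additional variable makes
the reduced HJB equation much more expensive, and one needs to know how fast the
reduced value function approaches the true one.

For \emph{linear} DDEs, ODE approximations have been built from step functions
\cite{BB78}, splines \cite{BK79,KS87} and Legendre polynomials \cite{IT86}. It has
been noticed that quadratic performance measures can converge quickly although
the solutions are not smooth. A cubic rate for the $H^2$ system norm under
collocation is reported in \cite{VMJ11}. For Lanczos tau methods, cubic and, with
one delay, geometric rates are reported in \cite{PM24,PM26}, largely on numerical
grounds. Value function estimates for controlled diffusions with a distributed
delay are given in \cite{FT}.

For \emph{nonlinear} DDEs, Chekroun, Ghil, Liu and Wang \cite{CGLW16} introduced
the Galerkin--Koornwinder (GK) scheme, based on the polynomials of \cite{Koo84};
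see \cite{CL23,CL24} for later accounts and applications. Building on
\cite{CKL17a}, Chekroun, Kr\"oner and Liu \cite[Theorem~2.1]{CKL17} bounded the
difference between the value function $v$ and its GK approximation $v_N$ by
\begin{equation}\label{old}
C\big(\|\Pi_N^\perp y(\cdot;u^*)\|_{L^2(D(\cA))}
+\|\Pi_N^\perp y(\cdot;u_N^*)\|_{L^2(D(\cA))}\big).
\end{equation}
Here $y$ is the exact state, $u^*$ and $u_N^*$ are optimal for the exact and the
reduced problem, $\Pi_N^\perp$ projects onto the unresolved modes, and
$D(\cA)\simeq H^1$ is the domain of the generator. This bound does not come with
a rate, and its convergence to zero is not established there. It assumes a
spectral condition on the Galerkin matrices and uniform bounds on the Galerkin
solutions. It also requires the nonlinearity to be locally Lipschitz on
$L^2\times\R$. This excludes nonlinear terms containing the discrete delay, and in
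particular the Wright equation used for the computations of \cite{CKL17}. To our
knowledge, no rate for $v-v_N$ has been published since.

In this article we remove these assumptions and find the exact order of
convergence. We treat systems with one discrete delay, distributed delays over
the same interval and a bounded additive control, whose exact solutions are
uniformly bounded. For histories in $H^\alpha$, $\alpha\ge1$,
Theorem~\ref{main} gives the orders
\[
1,\qquad \min(\alpha+\tfrac12,\,2),\qquad \min(\alpha+\tfrac12,\,3).
\]
The first holds for locally Lipschitz data and the second for locally $C^{1,1}$
data. The third holds for $C^3$ data of integral type, with a linear control term,
a closed convex control set and a strongly convex control cost. The problem itself
need not be convex. The first order is attained for $\alpha=1$, and the other two
for every $\alpha\ge1$; see Proposition~\ref{rough} and Theorem~\ref{sharp}. For
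comparison, already in a linear example the quantity \eqref{old} is at least
$cN^{-1/2}$ while the error is $O(N^{-3})$; see Remark~\ref{compare}. We also show
that changing one coefficient of the reduced initial datum removes the limitation
$\alpha+\frac12$. For $C^6$ data, histories in $H^{5/2}$ and under a quadratic
growth condition, the third case yields moreover an error $O(N^{-5/2})$ for the
optimal control; see Corollary~\ref{controls}.

The proofs rest on an exact relation: the defect of the GK scheme is carried by
the highest Legendre coefficient of its solution. A weighted energy identity
shows that this coefficient gains a factor $1/N$ in the $L^2$ norm in time. The
general techniques that we combine with it are classical. They are the multiplier
method \cite{Kom94}, the representation of the error in a functional through an
adjoint state \cite{BR01}, and the conditional gradient step \cite{FW56}.

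Section~\ref{S2} sets up the problem and its GK approximation, and then states and
proves the error estimates. Section~\ref{S3} applies them to the Wright equation
and proves the lower bound for rough histories. Section~\ref{S4} proves that the
orders $1$, $2$ and $3$ cannot be exceeded. Open questions are listed in
Sect.~\ref{S5}.

\section{Optimal control of DDEs: Rates for Galerkin--Koornwinder
approximations}\label{S2}

\subsection{The controlled DDE and its state space}

We take the delay to be $\tau=1$. This is no restriction: rescaling time by $\tau$
preserves the inner product and the Galerkin spaces of \cite{CGLW16,CKL17}, and
multiplies the vector field and the running cost by $\tau$.

An integral without limits is taken over $\theta\in(-1,0)$, and $\|\cdot\|$ is the
norm of $L^2(-1,0)$. For functions of time, $\|\cdot\|_2$ is the $L^2$ norm on the
interval of definition. Let
\[
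\cH:=L^2(-1,0;\R^d)\times\R^d,\qquad \cX:=\cH\times\R^d .
\]
A function $q\in H^1(-1,0;\R^d)$ is identified with $(q,q(0))\in\cH$ and with
$(q,q(0),q(-1))\in\cX$, so that
\[
\|q\|_\cH^2=\|q\|^2+|q(0)|^2,\qquad \|q\|_\cX^2=\|q\|_\cH^2+|q(-1)|^2 .
\]
The first identification maps $H^1$ onto the domain $D(\cA)$ of \cite{CKL17}.

With $m_t(\theta):=m(t+\theta)$ and $f\colon\cX\to\R^d$, we consider
\begin{equation}\label{DDE}
\dot m(t)=f(m_t)+\fc(u(t)),\qquad m_0=\phi\in H^1(-1,0;\R^d).
\end{equation}
The map $f$ contains both the linear and the nonlinear terms. The set $\Uad$
consists of the measurable controls with values in a subset $U$ of a separable
Hilbert space $V$.

Fix $T>0$. The problem being autonomous, an initial time $T-S$ amounts to a horizon
$S\in(0,T]$. We set
\[
\Phi(u):=\int_0^S\cG(m_t)\dd t,\qquad J(u):=\Phi(u)+\int_0^S\cE(u(t))\dd t,\qquad
v(T-S,\phi):=\inf_{u\in\Uad}J(u).
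\]

\subsection{The Galerkin--Koornwinder approximation}

Let $\PP_n$ be the space of polynomials of degree at most $n$. The first $N$
Koornwinder polynomials are an $\cH$-orthogonal basis of $\PP_{N-1}$. The GK system
of \cite{CGLW16,CKL17} can therefore be written without reference to a basis: its
solution $p(t)=p(t,\cdot)$ has components in $\PP_{N-1}$ and satisfies
\begin{equation}\label{GK}
\int(\partial_tp-\partial_\theta p)\,q+\partial_tp(t,0)\,q(0)
=\big[f(p(t))+\fc(u(t))\big]q(0),\qquad q\in\PP_{N-1}.
\end{equation}
Its initial datum is the $\cH$-orthogonal projection of a pair
$(\phi^\sharp,\phi(0))$:
\begin{equation}\label{init}
\int(p(0)-\phi^\sharp)\,q+\big(p(0,0)-\phi(0)\big)q(0)=0,\qquad q\in\PP_{N-1}.
\end{equation}
Let $\ell_n(\theta):=L_n(1+2\theta)$ be the shifted Legendre polynomials and put
\[
\beta_N(\phi):=\int\phi\,\ell_{N-1}.
\]
We allow two choices of $\phi^\sharp$.
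\begin{itemize}
\item The \emph{standard} initialization, which is that of \cite{CKL17}:
$\phi^\sharp=\phi$.
\item The \emph{filtered} initialization:
$\phi^\sharp=\phi-(2N-1)\beta_N(\phi)\ell_{N-1}$. It changes only the last
Koornwinder coefficient of $p(0)$.
\end{itemize}
We write $\beta:=\int\phi^\sharp\ell_{N-1}$. Thus $\beta=\beta_N(\phi)$ in the first
case and $\beta=0$ in the second. Replacing $m_t$ by $p(t)$ in $\Phi$, $J$ and $v$
defines $\Phi_N$, $J_N$ and $v_N$. The arguments of $v$ and $v_N$ will often be
omitted.

We shall use the following standard facts, in which
$\varrho(\theta):=-\theta(1+\theta)$:
\begin{equation}\label{Leg}
\begin{gathered}
\ell_n(0)=1,\quad \ell_n(-1)=(-1)^n,\quad |\ell_n|\le1,\quad
\|\ell_n\|^2=(2n+1)^{-1},\\
\ell_{n+1}'-\ell_{n-1}'=2(2n+1)\ell_n,\qquad (\varrho\ell_n')'=-n(n+1)\ell_n .
\end{gathered}
\end{equation}
Let $k_N:=\sum_{n<N}(2n+1)\ell_n=\frac12(\ell_N+\ell_{N-1})'$. It follows from
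\eqref{Leg} that, for $q\in\PP_{N-1}$,
\begin{equation}\label{kernel}
\int k_Nq=q(0),\qquad k_N(0)=\|k_N\|^2=N^2,\qquad \int\varrho k_N^2\le N,\qquad
\|q\|_\infty\le N\|q\|.
\end{equation}

\subsection{Error estimates}

The first two assumptions below are the basic ones. The other three give the
higher orders.
\begin{itemize}
\item[(i)] The maps $f\colon\cX\to\R^d$ and $\cG\colon\cH\to\R$ are Lipschitz on
bounded sets. The set $U$ is nonempty and bounded, $\fc\colon U\to\R^d$ is bounded
and Borel, and $\cE\colon U\to[0,\infty)$ is continuous.
\item[(ii)] The histories range over a bounded subset $\fB$ of $H^1$. The solutions
of \eqref{DDE} exist on $[0,T]$ and are bounded uniformly in $\phi\in\fB$ and
$u\in\Uad$.
\item[(iii)] The maps $f$ and $\cG$ are Fr\'echet differentiable, and their
derivatives are Lipschitz on bounded sets.
\item[(iv)] The data are of integral type:
\[
f(q)=F\big(q(0),q(-1),I(q)\big),\quad \cG(q)=G\big(q(0),I(q)\big),\quad
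I(q)=\int K(\theta,q(\theta))\dd\theta .
\]
Here $F$, $G$ and $K=K(\theta,\xi)$ are $C^3$ maps between finite-dimensional
spaces, and $K_{\xi\xi}$ is bounded.
\item[(v)] The set $U$ is closed and convex, $\fc$ is a bounded linear map on $V$,
and $\cE-\frac\mu2\|\cdot\|_V^2$ is convex on $U$ for some $\mu>0$.
\end{itemize}

\begin{rem}
Assumption (iv) implies (iii). The equations of \cite{CKL17} correspond to $d=1$ and
$K(\theta,\xi)=\xi$. Adding the component $|\xi|^2$ to $K$ allows the cost
$\|\cdot\|_\cH^2$.

In contrast with \cite[Theorem~2.1]{CKL17}, nothing is assumed about the Galerkin
systems or the existence of minimizers, and $f$ may depend nonlinearly on $m(t-1)$.
In one respect our setting is narrower. The abstract control operator of
\cite{CKL17} may also act on the history component of $\cH$. Here the control is a
forcing term in the DDE, as it is in \cite[Sect.~3]{CKL17}.
\end{rem}

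To measure regularity at the scale $1/N$, we define, for a function $g$ on an
interval,
\[
[g]_N:=\inf\big\{\|g_0\|_{L^2}+N^{-1/2}\|g_1\|_{BV}\ :\ g=g_0+g_1\big\},\qquad
\|g_1\|_{BV}:=\sup|g_1|+\operatorname{Var}g_1 .
\]
Table~\ref{tab} collects the notation used in the proof.

\begin{table}[ht]
\caption{Main notation}\label{tab}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$m$, $p$ & Exact solution and GK solution\\
$\beta$ & Moment of $\phi^\sharp$ against $\ell_{N-1}$\\
$a(t)$, $b(t)$ & Moments of $p(t)$ against $\ell_{N-1}$ and $\ell_{N-2}$\\
$\eps_N(m)$ & $N^{-1}[\dot m]_N$, computed on $(-1,S)$\\
$\lambda$, $\Theta$ & Adjoint state and associated weight, see \eqref{adj}\\
\bottomrule
\end{tabular}
\end{table}

\begin{thm}\label{main}
Assume \textup{(i)} and \textup{(ii)}. There are $C$ and $N_0$ such that, for
$N\ge N_0$, $\phi\in\fB$, $S\in(0,T]$ and either initialization, the GK solutions
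exist on $[0,S]$ for all $u\in\Uad$, and the following estimates hold at
$(T-S,\phi)$.
\begin{itemize}
\item[(a)] $|v-v_N|\le CN^{-1}$.
\item[(b)] Under \textup{(iii)}, $|v-v_N|\le C(|\beta|+N^{-2})$.
\item[(c)] Under \textup{(iv)} and \textup{(v)}, $|v-v_N|\le C\delta_N$, where
\[
\delta_N:=|\beta|+N^{-2}[\phi']_N^2+N^{-3}.
\]
\end{itemize}
In particular, if $\fB$ is bounded in $H^\alpha$ with $\alpha\ge1$, then
\[
|v-v_N|\le CN^{-\min(\alpha+1/2,\,2)}\ \text{ in case \textup{(b)}},\qquad
|v-v_N|\le CN^{-\min(\alpha+1/2,\,3)}\ \text{ in case \textup{(c)}}.
\]
With the filtered initialization, the error is $O(N^{-2})$ in case \textup{(b)}. It
is $O(N^{-3})$ in case \textup{(c)} whenever $\|\phi'\|_{BV}$ is bounded on $\fB$.
\end{thm}

\subsection{Proof of Theorem~\ref{main}}

Throughout, $N$ is large, and constants do not depend on $N$, $S$, $\phi$ or $u$.

\subsubsection{Preliminaries}

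On intervals of length at most $T+1$, the norm $[\cdot]_N$ satisfies
\begin{equation}\label{rules}
[g]_N\le\|g\|_{L^2}\le CN^{1/2}[g]_N,\qquad [g]_N\le N^{-1/2}\|g\|_{BV},\qquad
[\chi g]_N\le\|\chi\|_{BV}[g]_N .
\end{equation}
It does not increase under restriction, and extension by zero multiplies it by at
most $3$. We also use the classical estimate \cite{CQ82}
\begin{equation}\label{CQ}
\operatorname{dist}_{L^2}(g,\PP_n)\le Cn^{-\alpha}\|g\|_{H^\alpha},\qquad
\alpha\ge0,\ n\ge1.
\end{equation}
Its constant is uniform over intervals with length in $[1,T+1]$.

\begin{lem}\label{approx}
Let $0\le t\le T$. For $g\in L^2(-1,t)$ we have
$\operatorname{dist}_{L^2}(g,\PP_{N-4})\le C[g]_N$. For $\chi\in H^1(-1,t)$ there is
$z\in\PP_{N-3}$ with
\[
N\|\chi-z\|_2+N^{1/2}\|\chi-z\|_\infty+\|\chi'-z'\|_2\le C[\chi']_N .
\]
\end{lem}

\begin{proof}
Let $g_1\in BV$, extended by zero. Then
$\|g_1(\cdot+h)-g_1\|_{L^2}^2\le C|h|\,\|g_1\|_{BV}^2$. Hence its moving average over
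windows of length $1/N$ lies within $CN^{-1/2}\|g_1\|_{BV}$ of $g_1$ in $L^2$, and has
$H^1$ norm at most $CN^{1/2}\|g_1\|_{BV}$. The first claim follows from \eqref{CQ}
with $\alpha=1$.

Let $z'$ be the $L^2$ projection of $\chi'$ onto $\PP_{N-4}$, and let
$z(-1)=\chi(-1)$. Put $X(s)=\int_s^t(\chi-z)$. By orthogonality and \eqref{CQ},
\[
\|\chi-z\|_2^2=\int_{-1}^t(\chi'-z')X\le CN^{-1}\|\chi'-z'\|_2\,\|\chi-z\|_2 .
\]
Finally, $\|\chi-z\|_\infty^2\le2\|\chi-z\|_2\|\chi'-z'\|_2$.
\end{proof}

\subsubsection{The GK scheme with a prescribed forcing}

Let $m$ be any function in $H^1(-1,S;\R^d)$, and let $\phi=m_0$. The \emph{lift} of $m$
is the solution $p$ of \eqref{GK}--\eqref{init} with the bracket in \eqref{GK}
replaced by $\dot m(t)$. It depends linearly on $m$ and is computed componentwise,
so we take $d=1$ in the next two lemmas. Put
\[
e(t):=p(t)-m_t,\qquad a(t):=\int p(t)\ell_{N-1},\qquad b(t):=\int p(t)\ell_{N-2},
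\qquad \eps_N(m):=N^{-1}[\dot m]_N ,
\]
where $[\dot m]_N$ is computed on $(-1,S)$.

Testing with $q=p(t)$ gives the usual energy identity
\begin{equation}\label{energy}
\ddt\|p\|_\cH^2+|p(t,-1)|^2=|p(t,0)|^2+2\dot m(t)\,p(t,0).
\end{equation}
Next take $q=\ell_{N-1}$, which is orthogonal to $\partial_\theta p$. This gives
$\ddt(a+p(t,0))=\dot m$, and \eqref{init} gives $a(0)+p(0,0)=\beta+\phi(0)$. Inserting
the first relation into \eqref{GK} and using \eqref{kernel}, we find
\begin{equation}\label{key}
e(t,0)=\beta-a(t),\qquad
\partial_tp-\partial_\theta p=\partial_te-\partial_\theta e=\dot a\,k_N .
\end{equation}
Multiplying the equation for $p$ by $\ell_{N-2}$ and using
$\int\ell_{N-1}'\ell_{N-2}=2$, we also get
\begin{equation}\label{ab}
\dot b-\dot a=2(2N-1)a .
\end{equation}

\begin{lem}\label{strong}
Let $\eps=\eps_N(m)$. There are $C$ and $N_0$, depending only on $T$, such that for
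$N\ge N_0$
\begin{gather}
\sup_t\|e(t)\|_\cH+\|e(\cdot,-1)\|_2+N^{-1}\sup_t\|e(t)\|_\infty\le C\eps,
\label{s1}\\
N^{1/2}\big(|\beta|+\|a\|_\infty\big)+N\|a\|_2
+N^{3/2}\sup_t\Big|\int_0^ta\Big|\le C\eps.\label{s2}
\end{gather}
\end{lem}

\begin{proof}
Let $z\in\PP_{N-3}$ be given by Lemma~\ref{approx} for $\chi=m$. Put
$w(t,\theta):=p(t,\theta)-z(t+\theta)$ and, on $[0,S]$, $h:=m-z+\beta$. The moments of
$w$ against $\ell_{N-1}$ and $\ell_{N-2}$ are still $a$ and $b$. Hence
\begin{equation}\label{w}
\partial_tw-\partial_\theta w=\dot a\,k_N,\qquad w(t,0)=h-a,\qquad
|a|+|b|\le CN^{-1/2}\|w\| .
\end{equation}
For both initializations $\|\phi^\sharp-z\|\le\|\phi-z\|\le C\eps$. Thus
$|\beta|\le CN^{-1/2}\eps$ and
\begin{equation}\label{h}
\|h\|_2+N^{-1/2}\|h\|_\infty+N^{-1}\|\dot h\|_2\le C\eps .
\end{equation}

\emph{Initial error.} Let $P_N$ be the $L^2$ projection onto $\PP_{N-1}$ and
$\gamma:=\phi(0)-p(0,0)$. By \eqref{init}, $w(0)=P_N(\phi^\sharp-z)+\gamma k_N$.
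Evaluation at $\theta=0$ gives
\[
(1+N^2)\gamma=(\phi-z)(0)-P_N(\phi^\sharp-z)(0)=O(N\eps).
\]
Since $\|k_N\|=N$, we obtain $\|w(0)\|\le C\eps$.

\emph{The weighted identity.} By \eqref{w},
$\partial_t(w-ak_N)=\partial_\theta w$. By \eqref{Leg},
\[
2(\varrho k_N)'=-N(N+1)\ell_N-N(N-1)\ell_{N-1}.
\]
As $\varrho$ vanishes at both endpoints, integration by parts yields
\begin{equation}\label{mult}
\ddt\int\varrho\,(w-ak_N)^2=2\int\varrho\,(w-ak_N)\,\partial_\theta w
=-\int\varrho'w^2-N(N-1)a^2 .
\end{equation}
Let $M:=\max_{[0,S]}\|w\|$. By \eqref{kernel} and \eqref{w},
$0\le\int\varrho(w-ak_N)^2\le CM^2$. Integrating \eqref{mult} in time gives
\begin{equation}\label{gain}
\|a\|_2\le CM/N .
\end{equation}

\emph{The energy estimate.} Multiplying the first equation in \eqref{w} by $2w$
gives
\[
\ddt\|w\|^2+w(t,-1)^2=(h-a)^2+2\dot a(h-a),
\]
that is,
\[
\ddt\big(\|w\|^2+a^2-2ah\big)+w(t,-1)^2=(h-a)^2-2a\dot h .
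\]
By \eqref{w}, \eqref{h} and \eqref{gain}, both $\|ah\|_\infty$ and
$\|a\|_2\|\dot h\|_2$ are at most $C\eps M$. Therefore
\[
M^2+\|w(\cdot,-1)\|_2^2\le C\big(\eps^2+\eps M+N^{-2}M^2\big).
\]
For large $N$ this gives $M+\|w(\cdot,-1)\|_2\le C\eps$. Now \eqref{s2} follows from
\eqref{w}, \eqref{gain} and \eqref{ab}. Estimate \eqref{s1} follows from
$e=w-(m-z)_t$, from $e(t,0)=\beta-a$, and from $\|w\|_\infty\le N\|w\|$.
\end{proof}

Apart from the contribution of $\beta$, the error gains at least one more power of
$N$ when it is averaged in time.

\begin{lem}\label{weak}
In the setting of Lemma~\ref{strong}, the following hold for $0\le t\le S$, with
constants depending only on $T$. For $g\in L^2(0,t)$,
\begin{equation}\label{W0}
\int_0^tg(s)e(s,0)\dd s=\beta\int_0^tg+O\big(N^{-1}\eps[g]_N\big).
\end{equation}
For $\psi\in H^1(0,S)$ with $\psi(S)=0$, extended by zero beyond $S$,
\begin{equation}\label{W1}
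\int_0^S\psi(s)e(s,-1)\dd s=\beta\Big(\int_1^\infty\psi-\psi(1)\Big)
+O\big(N^{-1}\eps[\dot\psi]_N\big).
\end{equation}
For $g\in L^2(-1,0)$ and $E(t):=\int_0^te(s)\dd s$,
\begin{equation}\label{W2}
\Big|\int g\,E(t)\Big|\le C\big(|\beta|\,\|g\|+N^{-1}\eps[g]_N\big).
\end{equation}
\end{lem}

\begin{proof}
Write $\eta:=e(\cdot,0)=\beta-a$. If $g=g_0+g_1$, then \eqref{s2} gives
$|\int_0^tag_0|\le CN^{-1}\eps\|g_0\|_2$. After an integration by parts it also gives
$|\int_0^tag_1|\le CN^{-3/2}\eps\|g_1\|_{BV}$. This proves \eqref{W0}.

For $\chi\in H^1(-1,t)$ define
\[
\mathcal L_t(\chi):=\int e(t,\theta)\chi(t+\theta)\dd\theta
+\int_0^te(s,-1)\chi(s-1)\dd s .
\]
We claim that, if $\chi(t)=0$,
\begin{equation}\label{master}
\mathcal L_t(\chi)=\beta\Big(\int_0^t\chi-\chi(0)\Big)
+O\big(N^{-1}\eps[\chi']_N\big).
\end{equation}
For $z\in\PP_{N-3}$, \eqref{key} gives $\ddt\mathcal L_t(z)=(\eta-\dot\eta)(t)z(t)$,
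and \eqref{init} gives $\mathcal L_0(z)=-\eta(0)z(0)$. Hence
\[
\mathcal L_t(z)=-\eta(t)z(t)+\int_0^t\eta\,(z+z').
\]
Take for $z$ the approximation of $\chi$ from Lemma~\ref{approx}. Replacing $z$ by
$\chi$ on both sides produces an error of at most
\[
C\Big(\eps\|\chi-z\|_2+\big(|\beta|+\|a\|_\infty\big)\|\chi-z\|_\infty
+\|a\|_2\|\chi-z\|_{H^1}\Big)\le CN^{-1}\eps[\chi']_N .
\]
Since $\chi(t)=0$, \eqref{rules} gives
$[\chi]_N\le CN^{-1/2}\|\chi'\|_2\le C[\chi']_N$. So \eqref{W0} with $g=\chi+\chi'$
proves \eqref{master}.

The choice $t=S$ and $\chi(s)=\psi(s+1)$ gives \eqref{W1}. For \eqref{W2}, put
$\Gamma(\theta):=\int_\theta^0g$. By \eqref{key},
\[
\ddt\int e\,\Gamma=-e(t,-1)\Gamma(-1)+\int e\,g+\dot a\int k_N\Gamma .
\]
With $\chi(s):=\Gamma(\max(s-t,-1))$, integration in time gives
\[
\int g\,E(t)=\mathcal L_t(\chi)-\mathcal L_0(\Gamma)
-\big(a(t)-a(0)\big)\int k_N\Gamma .
\]
The first two terms are bounded by \eqref{master}. For the last one, integration by
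parts and Lemma~\ref{approx} give
\[
\Big|\int k_N\Gamma\Big|=\frac12\Big|\int(\ell_N+\ell_{N-1})g\Big|
\le CN^{-1/2}[g]_N ,
\]
and $\|a\|_\infty\le CN^{-1/2}\eps$.
\end{proof}

\subsubsection{The nonlinear system}

In the next two lemmas, $\fc(u)$ is replaced in \eqref{DDE} and \eqref{GK} by an
arbitrary $g\in L^2(0,S;\R^d)$. We assume (i), and that the exact solution exists on
$[-1,S]$ with
\begin{equation}\label{R}
\|m\|_\infty+\|\dot m\|_{L^2(-1,S)}\le R .
\end{equation}
Constants and $N_0$ may depend on $R$. Under (ii), one value of $R$ serves for all
$\phi\in\fB$ and all $g=\fc(u)$ with $u\in\Uad$.

\begin{lem}\label{nonlin}
For $N\ge N_0$ the GK system has a unique solution $p$ on $[0,S]$, and
$\sup_t\|p(t)\|_\infty\le C$. It is the lift of $m+r$, where $r=0$ on $[-1,0]$ and
$\dot r=f(p)-f(m_t)$ on $(0,S)$. With $\eps:=\eps_N(m+r)$,
\[
\eps\le2\eps_N(m)\le2R/N,\qquad
\|\dot r\|_2+\sup_t\|p(t)-m_t\|_\cH+\|p-m_t\|_{L^2(0,S;\cX)}\le C\eps .
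\]
\end{lem}

\begin{proof}
The GK system is a locally Lipschitz ODE. On its interval of existence $p$ is the
lift of $m+r$, by the definition of $r$. Let $[0,S']$ be a subinterval on which
$\|\dot r\|_2\le1$, and compute $\eps$ up to time $S'$. Put $e:=p-(m+r)_t$.

Since $N\eps\le R+1$, \eqref{s1} bounds $\|p(t)\|_\infty$ by a constant depending only
on $R$ and $T$. By (i), therefore,
\[
|\dot r(t)|\le C\|r_t+e(t)\|_\cX\le C\Big(\int_0^t|\dot r|+\|e(t)\|_\cX\Big).
\]
Gronwall's lemma and \eqref{s1} give $\|\dot r\|_2\le C\eps$. On the other hand,
$\eps\le\eps_N(m)+N^{-1}\|\dot r\|_2$. For large $N$ we conclude that
$\eps\le2\eps_N(m)$ and $\|\dot r\|_2\le C/N\le\frac12$. By continuation the solution
exists on $[0,S]$ and satisfies these bounds there. The remaining estimates follow
from $p-m_t=r_t+e$.
\end{proof}

In particular, the GK trajectories converge for $H^1$ histories when the
nonlinearity contains the discrete delay, as was expected in
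\cite[Sect.~2.2]{CKL17}.

\subsubsection{The error in the cost}

Assume (iii). For a row vector function $\lambda$ on $[0,S]$ put
$\Theta(t):=D\cG(m_t)+\lambda(t)Df(m_t)$. This is a linear form on $\cX$, which we
write as
\[
\Theta(t)q=\Theta_0(t)q(0)+\Theta_1(t)q(-1)+\int\Theta_2(t,\theta)q(\theta)\dd\theta .
\]
We extend $\Theta$ by zero for $t>S$. The \emph{adjoint state} is the solution of
\begin{equation}\label{adj}
\lambda(t)=\int_t^S\Big(\Theta_0(s)+\mathbf 1_{\{s>t+1\}}\Theta_1(s)
+\int\mathbf 1_{\{s+\theta>t\}}\Theta_2(s,\theta)\dd\theta\Big)\dd s .
\end{equation}
This is a linear Volterra equation with bounded kernel and bounded source. It has a
unique bounded solution, and $\|\lambda\|_\infty\le C$. By Fubini's theorem,
\begin{equation}\label{adj2}
-\dot\lambda(t)=\Theta_0(t)+\Theta_1(t+1)+\int_t^{\min(S,t+1)}\Theta_2(s,t-s)\dd s,
\qquad\lambda(S)=0,
\end{equation}
and, for every $r\in H^1(-1,S;\R^d)$ that vanishes on $[-1,0]$,
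\begin{equation}\label{dual}
\int_0^S\lambda\dot r\dd t=\int_0^S\Theta(t)r_t\dd t .
\end{equation}

Call a function of one variable \emph{tame} if its supremum norm and the $L^2$ norm
of its derivative are at most $C$. Tame functions have $BV$ norm at most $C$. For
functions with values in Hilbert spaces, tameness is preserved by maps that are
Lipschitz on bounded sets. By \eqref{R}, $t\mapsto m_t\in\cX$ is tame. Hence so are
$f(m_t)$, $Df(m_t)$ and $D\cG(m_t)$. By \eqref{adj2} and the Cauchy--Schwarz
inequality $\lambda$ is tame, and then so is $\Theta$.

\begin{lem}\label{cost}
Under \textup{(iii)}, $|\Phi_N-\Phi|\le C(|\beta|+N^{-2})$. Under \textup{(iv)},
\[
|\Phi_N-\Phi|\le C(|\beta|+\Xi),\qquad
\Xi:=N^{-2}\big([\phi']_N^2+[g]_N^2\big)+N^{-3}.
\]
If in addition $F$ and $G$ do not depend on $I$, and $S\le1$, then
\begin{equation}\label{lead}
\Phi_N-\Phi=\lambda(0)\beta+O(\Xi).
\end{equation}
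\end{lem}

\begin{proof}
Let $r$, $e$ and $\eps$ be as in Lemma~\ref{nonlin} and its proof. By Taylor's formula,
\begin{align*}
\Phi_N-\Phi&=\int_0^SD\cG(m_t)(r_t+e)\dd t+O(\eps^2),\\
\int_0^S\lambda\dot r\dd t&=\int_0^S\lambda Df(m_t)(r_t+e)\dd t+O(\eps^2).
\end{align*}
Adding these and using \eqref{dual}, we get
$\Phi_N-\Phi=\int_0^S\Theta e\dd t+O(\eps^2)$. We integrate the distributed term by
parts in time:
\begin{equation}\label{repr}
\begin{aligned}
\Phi_N-\Phi={}&\int_0^S\Theta_0\,e(t,0)\dd t+\int_0^S\Theta_1\,e(t,-1)\dd t\\
&+\int\Theta_2(S)E(S)-\int_0^S\!\!\int\dot\Theta_2(t)E(t)\dd t+O(\eps^2).
\end{aligned}
\end{equation}
As $\cG$ is defined on $\cH$, it does not contribute to $\Theta_1$. Thus
$\Theta_1(S)=0$, and Lemma~\ref{weak} applies to every term of \eqref{repr}. Since
$\Theta$ is tame, we obtain
\begin{equation}\label{Y}
\begin{gathered}
|\Phi_N-\Phi|\le C\big(|\beta|+N^{-1}\eps Y+\eps^2\big),\\
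Y:=[\Theta_0]_N+[\dot\Theta_1]_N+[\Theta_2(S)]_N+\int_0^S[\dot\Theta_2(t)]_N\dd t .
\end{gathered}
\end{equation}
Tameness also gives $Y\le C$. As $\eps\le C/N$, the first claim follows.

Now assume (iv), and put $B:=[\dot m]_N+N^{-1/2}$. We show that $Y\le CB$. First,
$[\Theta_0]_N\le CN^{-1/2}$ by tameness. Next,
\[
\Theta_2(t,\theta)=\nu(t)K_\xi(\theta,m(t+\theta)),
\]
where $\nu:=\partial_IG+\lambda\,\partial_IF$, evaluated along the solution, is tame.
The functions $K_\xi(\theta,m(t+\theta))$ and $K_{\xi\xi}(\theta,m(t+\theta))$ are tame
in $\theta$, uniformly in $t$. By \eqref{rules},
\[
[\Theta_2(S)]_N\le CN^{-1/2},\qquad
[\dot\Theta_2(t)]_N\le C\big(N^{-1/2}|\dot\nu(t)|+[\dot m]_N\big).
\]

It remains to treat $\Theta_1=\lambda\,\partial_2F(X)$, where
$X(t):=(m(t),m(t-1),I(m_t))$. The integral in \eqref{adj2} now equals
\[
\int_t^{\min(S,t+1)}\nu(s)K_\xi(t-s,m(t))\dd s,
\]
which is tame in $t$. Hence $\|\dot\lambda\|_{BV}\le C$. The function
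\[
\ddt I(m_t)=K(0,m(t))-K(-1,m(t-1))-\int_{t-1}^tK_\theta(s-t,m(s))\dd s
\]
is tame as well, so that $[\dot X]_N\le CB$. In the formula
\[
\dot\Theta_1=\dot\lambda\,\partial_2F(X)+\lambda\,D\partial_2F(X)\dot X,
\]
all factors other than $\dot X$ are bounded in $BV$. Thus $[\dot\Theta_1]_N\le CB$, and
$Y\le CB$.

Since $\dot m=f(m_t)+g$ on $(0,S)$ and $f(m_t)$ is tame,
$B\le C([\phi']_N+[g]_N+N^{-1/2})$. Since $\eps\le2B/N$, we get
$N^{-1}\eps Y+\eps^2\le C\Xi$. This proves the second claim.

In the last case $\Theta_2=0$, and the term containing $\beta$ in \eqref{W1} vanishes
because $S\le1$. By \eqref{repr} and \eqref{W0},
$\Phi_N-\Phi=(\int_0^S\Theta_0)\beta+O(\Xi)$. By \eqref{adj},
$\int_0^S\Theta_0=\lambda(0)$.
\end{proof}

The quantity $\Xi$ is small only if the control is close to a function of bounded
variation. The next lemma bounds this distance by the excess cost. It spares us any
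study of the minimizers of $J_N$.

\begin{lem}\label{descent}
Assume \textup{(i)--(iii)} and \textup{(v)}. For every $u\in\Uad$,
\[
[\fc u]_N^2\le C\big(N^{-1}+J(u)-v\big).
\]
\end{lem}

\begin{proof}
We may assume $J(u)<\infty$. Let $m$ and $\lambda$ be the state and the adjoint state
for $u$. Let $m+r$ be the state for another control $u'\in\Uad$. By (ii) and
Gronwall's lemma, $\|r\|_\infty\le C\|u'-u\|_2$. Taylor's formula and \eqref{dual} give
\begin{equation}\label{grad}
\Phi(u')-\Phi(u)=\int_0^S\lambda\,\fc(u'-u)\dd t+O\big(\|u'-u\|_2^2\big).
\end{equation}
Let $\bar u(t)$ be the minimizer of $\cE+\lambda(t)\fc$ on $U$. By strong convexity,
\begin{equation}\label{sc}
\cE(\mathsf u)-\cE(\bar u(t))+\lambda(t)\fc(\mathsf u-\bar u(t))
\ge\frac\mu2\|\mathsf u-\bar u(t)\|_V^2,\qquad \mathsf u\in U .
\end{equation}
Adding two such inequalities gives
$\|\bar u(t)-\bar u(s)\|_V\le\mu^{-1}\|\fc\|\,|\lambda(t)-\lambda(s)|$. Hence
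$\bar u\in\Uad$ and $\|\fc\bar u\|_{BV}\le C$, so that
\[
[\fc u]_N\le C\big(N^{-1/2}+\|u-\bar u\|_2\big).
\]
For $0<\vartheta\le1$, the convexity of $\cE$, \eqref{grad} and \eqref{sc} give
\[
v\le J\big(u+\vartheta(\bar u-u)\big)
\le J(u)-\Big(\frac{\mu\vartheta}2-C\vartheta^2\Big)\|u-\bar u\|_2^2 .
\]
A small fixed $\vartheta$ yields $\|u-\bar u\|_2^2\le C(J(u)-v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The GK solutions exist by Lemma~\ref{nonlin}, and
$|v-v_N|\le\sup_u|\Phi_N(u)-\Phi(u)|$. So (a) follows from Lemma~\ref{nonlin}, and (b)
from Lemma~\ref{cost}.

In case (c), Lemmas~\ref{cost} and~\ref{descent} give, for every $u$ of finite cost,
\[
|J_N(u)-J(u)|\le C\delta_N+CN^{-2}\big(J(u)-v\big).
\]
For large $N$ it follows that
\begin{equation}\label{two}
\tfrac12\big(J(u)-v\big)-C\delta_N\le J_N(u)-v\le\tfrac32\big(J(u)-v\big)+C\delta_N .
\end{equation}
Taking the infimum over $u$ proves (c).

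The remaining assertions follow from \eqref{rules} and the bounds
\begin{equation}\label{sob}
|\beta_N(\phi)|\le CN^{-\alpha-1/2}\|\phi\|_{H^\alpha},\qquad
N^{-2}[\phi']_N^2\le CN^{-\min(\alpha+1,3)}\|\phi\|_{H^\alpha}^2 .
\end{equation}
The first comes from \eqref{CQ} and
$|\beta_N(\phi)|\le\|\ell_{N-1}\|\operatorname{dist}_{L^2}(\phi,\PP_{N-2})$. For the
second we may assume $\alpha\le2$. Extend $\phi'$ to $H^{\alpha-1}(\R)$ and cut its
Fourier transform at the frequency $N^{1/2}$. Up to the factor $\|\phi\|_{H^\alpha}$,
the high-frequency part is $O(N^{(1-\alpha)/2})$ in $L^2$. The low-frequency part is
$O(N^{(2-\alpha)/2})$ in $H^1$, and hence in $BV(-1,0)$.
\end{proof}

\subsection{Error estimates for the optimal control}

We now turn to the controls. The growth condition below is that of
\cite[Corollary~2.1]{CKL17}, with exponent $2$.

\begin{cor}\label{controls}
Assume \textup{(i)--(v)} and fix $S\in(0,T]$ and $\phi\in\fB$. Let $u^*$ and $u_N^*$
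minimize $J$ and $J_N$. Then $J(u_N^*)-v\le C\delta_N$ for large $N$.

Suppose in addition that $F$, $G$ and $K$ are $C^6$, and that $\delta_N=O(N^{-3})$,
which holds if $\phi\in H^{5/2}$. Suppose also that, for some $\sigma>0$,
\[
\sigma\|u-u^*\|_{L^2(0,S;V)}^2\le J(u)-J(u^*)
\]
on a subset of $\Uad$ that contains $u_N^*$ for all large $N$. Then
\[
\|u_N^*-u^*\|_{L^2(0,S;V)}=O(N^{-5/2}),\qquad J(u_N^*)-v=O(N^{-5}).
\]
\end{cor}

\begin{proof}
The first claim follows from \eqref{two} and Theorem~\ref{main}(c). Under the
additional assumptions it gives $\vartheta_N:=\|u_N^*-u^*\|_2\le CN^{-3/2}$. We may
assume $\vartheta_N>0$. Put $\tilde u:=(u_N^*-u^*)/\vartheta_N$.

For $0\le\vartheta\le\rho:=N^{-1/2}$, let $\mathcal D(\vartheta)$ be the value of
$\Phi_N-\Phi$ for the forcing $g=\fc(u^*+\vartheta\tilde u)$. This forcing need not be
admissible. However, it is within $C\rho$ of $\fc u^*$ in $L^2$, so Gronwall's lemma
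gives \eqref{R} with a fixed $R$ for large $N$. Lemma~\ref{descent}, applied to $u^*$,
gives $[g]_N\le CN^{-1/2}$. By Lemma~\ref{cost}, $|\mathcal D|\le CN^{-3}$ on
$[0,\rho]$.

We claim that $|\mathcal D^{(6)}|\le C$ on $[0,\rho]$. On $C([-1,0];\R^d)$ the maps $f$
and $\cG$ are $C^6$, with derivatives bounded on bounded sets. For $1\le j\le6$, the
derivative $p_j:=\partial_\vartheta^jp$ solves \eqref{GK} with zero initial datum and
with the bracket replaced by $Df(p)p_j+g_j$. Here $g_1=\fc\tilde u$. For $j\ge2$, $g_j$
is a sum of higher derivatives of $f$ at $p$ applied to $p_1,\dots,p_{j-1}$.

In the identity \eqref{energy} for $p_j$, the term $|p_j(t,-1)|\,|p_j(t,0)|$ is
absorbed by Young's inequality. Gronwall's lemma then gives
$\|p_j\|_{L^2(0,S;\cX)}\le C\|g_j\|_2$. So $p_j$ is the lift of a function with zero
history whose derivative has $L^2$ norm at most $C\|g_j\|_2$. By \eqref{s1},
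$\sup_t\|p_j(t)\|_\infty\le C\|g_j\|_2$. By induction, $p_1,\dots,p_6$ are uniformly
bounded. The same holds for $\partial_\vartheta^jm$, by Gronwall's lemma. This proves
the claim.

The Landau--Kolmogorov inequality on an interval of length $\rho$
\cite[Chap.~2, \S5]{DL93} now gives
\[
\|\mathcal D'\|_\infty\le C\big(\rho^{-1}\|\mathcal D\|_\infty
+\rho^5\|\mathcal D^{(6)}\|_\infty\big)\le CN^{-5/2}.
\]
Since $\vartheta_N\le\rho$ and $J_N(u_N^*)\le J_N(u^*)$,
\[
\sigma\vartheta_N^2\le J(u_N^*)-J(u^*)\le\mathcal D(0)-\mathcal D(\vartheta_N)
\le CN^{-5/2}\vartheta_N .
\]
Both estimates follow.
\end{proof}

\section{Application to the Wright equation}\label{S3}

\subsection{Third-order convergence}

The problem solved numerically in \cite[Sect.~3]{CKL17} is
\begin{equation}\label{Wright}
\dot m(t)=-m(t-\tau)\big(1+m(t)\big)+u(t),\qquad
J(u)=\int_0^S\Big(\frac12m(t)^2+\frac\mu2u(t)^2\Big)\dd t .
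\end{equation}
Let $U$ be a compact interval. After rescaling time, (i), (iv) and (v) are clear. On
each interval $[j\tau,(j+1)\tau]$ the equation is linear in $m(t)$, with coefficients
determined by the preceding interval. Hence (ii) holds for every bounded
$\fB\subset H^1$.

Theorem~\ref{main}(c) thus applies for all $\tau,T,\mu>0$, whether or not $\tau$ is
close to the Hopf bifurcation. The history used in \cite{CKL17} is a segment of a
periodic solution, and is therefore $C^\infty$. For this history the error in the
value function is $O(N^{-3})$.

\subsection{The exact order for rough histories}

The loss of accuracy for $\alpha<\frac52$ is not exceptional. It occurs for
\eqref{Wright}, and for every problem of the following kind.

\begin{prop}\label{rough}
Let $1\le\alpha<\frac52$. Assume \textup{(i)--(v)}, where $F$ and $G$ do not depend on
$I$, and $\fB$ is an open ball of $H^\alpha$ containing a function $\phi^0$ with
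$\nabla G(\phi^0(0))\ne0$. Use the standard initialization. For every sufficiently
small $S>0$ there are $c,C>0$ such that, for large $N$,
\[
cN^{-\alpha-1/2}\le\sup_{\phi\in\fB}|v(T-S,\phi)-v_N(T-S,\phi)|\le CN^{-\alpha-1/2}.
\]
\end{prop}

\begin{proof}
Only the lower bound remains to be proved. By density we may take $\phi^0$ to be a
polynomial. Recall the classical formulas
\[
(2n+1)\int\varrho^j|\ell_n^{(j)}|^2=\frac{(n+j)!}{(n-j)!},\qquad
\lim_{n\to\infty}(2n+1)\int\varrho\,\ell_n^2=\frac18 .
\]
The first one and Leibniz's rule give $\|\varrho^3\ell_n\|_{H^j}\le Cn^{j-1/2}$ for
$j=0,\dots,3$. By interpolation,
$\|\varrho^3\ell_n\|_{H^\alpha}\le Cn^{\alpha-1/2}$. The second one and Jensen's
inequality give $\int\varrho^3\ell_n^2\ge c/n$.

Let $\mathbf n$ be the unit vector in the direction of $\nabla G(\phi^0(0))$. For a
small fixed $c_0>0$, the histories
\[
\phi_N:=\phi^0-c_0N^{1/2-\alpha}\varrho^3\ell_{N-1}\,\mathbf n
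\]
belong to $\fB$ and satisfy $\phi_N(0)=\phi^0(0)$. For large $N$ we have
$\beta_N(\phi_N)=-\gamma_N\mathbf n$ with $\gamma_N\ge cN^{-\alpha-1/2}$.

By \eqref{adj}, $\lambda(0)=S\,\nabla G(\phi^0(0))+O(S^2)$, uniformly in $u$ and $N$.
For a small fixed $S\le1$ we thus have $\lambda(0)\beta\le-cN^{-\alpha-1/2}$ for all
$u$. By \eqref{lead}, Lemma~\ref{descent} and \eqref{sob},
\[
v_N\le J_N(u)\le J(u)-cN^{-\alpha-1/2}+CN^{-\min(\alpha+1,3)}
+CN^{-2}\big(J(u)-v\big).
\]
Let $J(u)$ tend to $v$, and note that $\min(\alpha+1,3)>\alpha+\frac12$.
\end{proof}

\section{Sharpness of the orders one, two and three}\label{S4}

The orders $2$ and $3$ cannot be exceeded even for polynomial data and the zero
history. The reason is that the GK system transmits a small signal to $\theta=-1$
before the delay has elapsed.

\begin{thm}\label{sharp}
Let $S=T=1$, and use either initialization. There are $c>0$ and problems of the
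following kinds such that, for all large $N$:
\begin{itemize}
\item[(a)] $\sup_{\phi\in\fB}|v-v_N|\ge cN^{-1}$, for a scalar problem satisfying
\textup{(i)} and \textup{(ii)}, where $\fB$ is the closed unit ball of $H^1$;
\item[(b)] $|v-v_N|\ge cN^{-2}$ at $\phi=0$, for a polynomial problem with $d=2$
satisfying \textup{(i)--(iv)};
\item[(c)] $|v-v_N|\ge cN^{-3}$ at $\phi=0$, for a scalar polynomial problem with
quadratic cost satisfying \textup{(i)--(v)}.
\end{itemize}
\end{thm}

Together with Proposition~\ref{rough}, this shows that the exponents
$\min(\alpha+\frac12,2)$ and $\min(\alpha+\frac12,3)$ are optimal for the standard
scheme, for every $\alpha\ge1$. Part (b) also shows that (v) cannot be dropped from
Theorem~\ref{main}(c).

\subsection{The size of the early signal}

Lifts are extended to complex functions by linearity.

\begin{lem}\label{early}
There are $\kappa\ge1$ and $c>0$ with the following property for large $N$. Put
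$\Omega:=100\kappa N$, and let $(\omega_0,j)$ be $(0,3)$ or $(\Omega,2)$. Let $m=0$ on
$[-1,0]$ and $\dot m(t)=\exp(i\omega_0t)$ on $(0,1)$. Then the lift $p$ of $m$ satisfies
\[
\int_0^{1/2}|p(t,-1)|^2\dd t\ge cN^{-j}.
\]
\end{lem}

\begin{proof}
In this proof, $c$ and $C$ are absolute constants, and $\kappa\ge1$ is chosen at the
end. Continue $m$ as a constant for $t\ge1$, so that $p$ is defined for all $t\ge0$.

\emph{Step 1: an upper bound.} By \eqref{rules}, $\eps_N(m)^2\le CN^{-j}$ on $(-1,2)$.
We apply Lemma~\ref{strong} on $[0,2]$. For $t\ge2$ the function $m_t$ is constant, so
$e$ is a polynomial solution of the unforced GK system. By \eqref{energy},
$\ddt\|e\|_\cH^2+|e(t,-1)|^2\le\|e\|_\cH^2$ for $t\ge2$. Hence $\|p(t)\|_\cH$ grows at
most like $\exp(t/2)$, and
\begin{equation}\label{upper}
\int_0^\infty\exp(-t)\,|e(t,-1)|^2\dd t\le CN^{-j}.
\end{equation}

\emph{Step 2: a recurrence.} Let a hat denote the Laplace transform in time at
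$\zeta=\kappa+i\omega$, where $\Omega\le\omega\le2\Omega$. By \eqref{key},
\begin{equation}\label{Lap}
\zeta\hat p-\hat p'=\zeta\hat a\,k_N,\qquad \hat p(0)+\hat a=\hat m .
\end{equation}
Write $2/\zeta=x+iy$. Then
\begin{equation}\label{xy}
N|y|\le\frac1{50\kappa},\qquad 0<N^2x\le\frac1{5000\kappa},\qquad
x\le\kappa y^2,\qquad x^2\le y^2 .
\end{equation}
Put $c_n:=\int\hat p\,\ell_n$ for $0\le n<N$, and $c_N:=c_{N-1}=\hat a$. We have
\begin{equation}\label{rec}
c_{n-1}-c_{n+1}=(2n+1)(x+iy)c_n,\qquad 0\le n<N .
\end{equation}
For $1\le n\le N-2$ this follows by testing \eqref{Lap} with $\ell_{n-1}-\ell_{n+1}$.
For $n=N-1$ it is \eqref{ab}. For $n=0$ it defines $c_{-1}$. Put
$\Delta_n:=c_{n-1}-c_n$. Then $\Delta_N=0$, and testing \eqref{Lap} with
$\ell_1-\ell_0=2\theta$ gives
\begin{equation}\label{D0}
\Delta_0=(x+iy)\,\hat p(-1).
\end{equation}

Write $c_{n-1}\bar c_n=W_n+iZ_n$. Multiplying \eqref{rec} by $\bar c_n$, and then by
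$\bar c_{n-1}+\bar c_{n+1}$, we obtain
\begin{gather}
W_n-W_{n+1}=(2n+1)x|c_n|^2,\qquad Z_n+Z_{n+1}=(2n+1)y|c_n|^2,\label{WZ}\\
|c_{n-1}|^2-|c_{n+1}|^2=(2n+1)\big[x(W_n+W_{n+1})+y(Z_n-Z_{n+1})\big].\notag
\end{gather}
Let $A_n:=|\Delta_n|^2-2nyZ_n$. Then $A_N=0$. Since
$|\Delta_n|^2=|c_{n-1}|^2+|c_n|^2-2W_n$, these identities combine into
\begin{equation}\label{An}
A_n-A_{n+1}=(2n+1)\Big[y^2|c_n|^2
+x\operatorname{Re}\big((\Delta_n-\Delta_{n+1})\bar c_n\big)\Big].
\end{equation}

\emph{Step 3: a lower bound for $\hat p(-1)$.} Put
\[
P^2:=\sum_{n=0}^{N-1}(2n+1)|c_n|^2=\|\hat p\|^2,\qquad
Q^2:=\sum_{n=0}^{N-1}(2n+1)|\Delta_n|^2 .
\]
Summing \eqref{An} and using the Cauchy--Schwarz inequality gives
\[
A_n\le y^2P^2+2xPQ\quad(0\le n<N),\qquad A_0\ge y^2P^2-2xPQ .
\]
Since $|Z_n|\le|\Delta_n||c_n|$, we have $|\Delta_n|^2\le2A_n+4N^2y^2|c_n|^2$. Hence
$Q^2\le6N^2y^2P^2+4N^2xPQ$, and \eqref{xy} gives
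\[
Q\le\big(\sqrt6\,N|y|+4N^2x\big)P\le\frac P{20\kappa}.
\]
Therefore $|\Delta_0|^2=A_0\ge\frac9{10}y^2P^2$. By \eqref{D0} and \eqref{xy},
$P\le2|\hat p(-1)|$.

By \eqref{WZ}, $W_n\ge W_N=|\hat a|^2$ for every $n$. Also
$W_n\le|c_n|^2+|\Delta_n||c_n|$. Summation with the weights $2n+1$ gives
$N^2|\hat a|^2\le P^2+PQ\le2P^2$, so that $|\zeta\hat a|\le C\kappa P$. Finally, testing
\eqref{Lap} with the conjugate of $\hat p$ gives
\[
|\hat p(0)|^2\le2\kappa P^2+|\hat p(-1)|^2+2|\zeta\hat a|\,|\hat p(0)| .
\]
Altogether, $|\hat m|\le|\hat p(0)|+|\hat a|\le C\kappa|\hat p(-1)|$.

\emph{Step 4: conclusion.} We have $\hat e(-1)=\hat p(-1)-\exp(-\zeta)\hat m$. For large
$\kappa$, Step 3 thus gives $|\hat e(-1)|\ge c|\hat m|/\kappa$. Moreover,
\[
\hat m=\frac{1-\exp(i\omega_0-\zeta)}{\zeta(\zeta-i\omega_0)},\qquad\text{so that}\qquad
\int_\Omega^{2\Omega}|\hat m|^2\dd\omega\ge c\kappa^{-3}N^{-j}
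\]
in both cases. When $\omega_0=\Omega$ it suffices to integrate over
$[\Omega,\Omega+\kappa]$. By Plancherel's theorem,
\[
\int_0^\infty\exp(-2\kappa t)\,|e(t,-1)|^2\dd t\ge c\kappa^{-5}N^{-j}.
\]
By \eqref{upper}, the times $t>\frac12$ contribute at most $C\exp(-\kappa)N^{-j}$ to this
integral. Fix $\kappa$ so large that this is at most half of the lower bound. The lemma
follows, because $e(t,-1)=p(t,-1)$ for $t\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{sharp}}

In all three examples (ii) follows from the method of steps. The histories used
satisfy $\beta_N(\phi)=0$, so the two initializations coincide.

\begin{proof}[Proof of \textup{(a)}]
Take $f=0$, $\fc=0$, $\cE=0$ and $\cG=\|\cdot\|_\cH$. The span of the functions
$\mathbf 1_{(-1/2,0)}(\theta)\sin(2\pi n\theta)$, $1\le n\le N+1$, contains a function
$\phi$ orthogonal to $\PP_{N-1}$ with $\|\phi\|_{H^1}=1$. It satisfies $\phi(0)=0$ and
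$\|\phi\|\ge c/N$. Then $p=0$ and $v_N=0$, whereas $v\ge\frac12\|\phi\|$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
Take
\[
\dot m^{(1)}=u,\qquad \dot m^{(2)}(t)=-m^{(1)}(t-1)^2,\qquad U=[-1,1],\qquad
J=\int_0^1m^{(2)}\dd t .
\]
With the zero history, $m^{(2)}=0$ on $[0,1]$ for every control. Hence $v=0$.

By Lemma~\ref{early}, one of the controls $\cos\Omega t$ and $\sin\Omega t$ gives
$\int_0^{1/2}p^{(1)}(t,-1)^2\dd t\ge cN^{-2}$. The component $p^{(2)}$ is the lift of
\[
r(t):=-\int_0^tp^{(1)}(s,-1)^2\dd s,
\]
and $\int_0^1r\le-cN^{-2}$. Lemma~\ref{nonlin} gives $\|\dot r\|_2\le C/N$, so
$\eps_N(r)\le CN^{-2}$. By \eqref{key} and \eqref{s2},
$\|p^{(2)}(\cdot,0)-r\|_2\le CN^{-3}$. Thus $v_N\le-cN^{-2}+CN^{-3}$.
\end{proof}

\begin{proof}[Proof of \textup{(c)}]
For a constant $\Lambda>0$ to be chosen, take
\begin{equation}\label{ex}
\dot m(t)=-\Lambda\,m(t-1)^2+u(t),\qquad U=[1,2],\qquad
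J=\frac12\int_0^1(m^2+u^2)\dd t .
\end{equation}
With the zero history, $m(t)\ge t$ on $[0,1]$ for every control. So $u\equiv1$ is
optimal, with $m(t)=t$. We use this control in the GK system. Below, $c$ and $C$ do
not depend on $\Lambda$, and $N$ is large depending on $\Lambda$.

By Lemma~\ref{nonlin}, $p$ is the lift of $m+r$, where
\[
\dot r=-\Lambda\,p(t,-1)^2,\qquad \eps_N(m+r)\le4N^{-3/2},\qquad
\|\dot r\|_2=O_\Lambda(N^{-3/2}).
\]
By \eqref{s1}, $\|p(\cdot,-1)\|_2\le CN^{-3/2}$. Hence $-C\Lambda N^{-3}\le r\le0$.

Write $p=p^0+p^1$, where $p^0$ and $p^1$ are the lifts of $m$ and $r$. By \eqref{s1},
$\|p^1(\cdot,-1)\|_2=O_\Lambda(N^{-5/2})$. Lemma~\ref{early}, applied to $p^0$, then
gives $r\le-c\Lambda N^{-3}$ on $[\frac12,1]$.

By \eqref{key}, $p(t,0)=t+r-a$. By \eqref{s2}, $|\int_0^1ta\dd t|\le CN^{-3}$ and
$\|a\|_2^2\le CN^{-5}$. Consequently
\[
v_N-v\le\int_0^1\Big(t(r-a)+\frac12(r-a)^2\Big)\dd t
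\le(C-c\Lambda)N^{-3}+O_\Lambda(N^{-5}).
\]
It remains to fix $\Lambda>C/c$.
\end{proof}

\begin{rem}\label{compare}
Take $\Lambda=0$ in \eqref{ex}. The optimal state satisfies
$m_t'=\mathbf 1_{(-t,0)}$. Up to a constant factor, the square of the first residual
in \eqref{old} is at least
\[
\int_0^1\operatorname{dist}_{L^2}\big(\mathbf 1_{(-t,0)},\PP_{N-2}\big)^2\dd t
=\sum_{n\ge N-1}\frac1{2(2n-1)(2n+3)}\ge\frac cN ,
\]
where the equality follows from \eqref{Leg}. Thus \eqref{old} cannot give more than
the order $\frac12$ for this problem, whereas Theorem~\ref{main} gives the order $3$.
\end{rem}

\section{Concluding remarks}\label{S5}

Two separate effects limit the accuracy of GK value functions for smooth problems. The
first is the moment $\beta_N(\phi)$, which the orthogonal projection transfers from the
history to the current state through \eqref{key}. The filtered initialization removes
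it without altering the reduced ODE or its HJB equation. The second is the early
signal of Lemma~\ref{early}. It belongs to the dynamics of the scheme, and it is
present even when the history is represented exactly.

The lower bounds concern the GK scheme and the classes of problems defined by
(i)--(v). They do not exclude faster convergence for a particular problem or for
another scheme. We have not shown that the exponents in Corollary~\ref{controls} are
optimal. Several discrete delays are not covered either. To treat them by the present
method, one would need an analogue of \eqref{s1} for the traces of the error at
interior points of the delay interval.

\end{document}
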